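# A Short Analysis of Alternating Minimization for Regression with Vector-valued Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

When the responses of a linear model have correlated noise, one can alternate between estimating the noise covariance and solving a weighted least squares problem. Jain and Tewari showed that in the pooled model this procedure is nearly as accurate as an estimator that knows the covariance. We give a proof of their theorem that fits on about a page. Given the weights and the design, each new error is exactly Gaussian, and a single chain of matrix inequalities bounds its covariance. The only concentration result we import is the scalar Bernstein inequality. The argument also improves $d\log n$ to $d+\log n$, and the contraction factor from $1/2$ to $O((d+\log n)/n)$. The printed theorem omits a normalization of the signal and understates the dependence of the sample size on the sub-Gaussian norm. We correct both points and show by counterexamples that both corrections are necessary.

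## 1 Introduction

In regression with several responses, correlation in the noise can be turned into accuracy by weighting the squared loss with the inverse noise covariance. That covariance is usually unknown, so it is estimated from residuals, the coefficients are refitted, and the two steps are repeated. The main theorem of Jain and Tewari [1, Theorem 2] is a finite sample guarantee for this alternating minimization (AltMin) procedure, run on fresh samples at each step.

Their proof passes through seven auxiliary results, and two choices account for most of its length.

First, the least squares step is analyzed through its objective value. This bounds the error in a norm that depends on the estimated covariance. The bound needs tail estimates for linear images of the noise, and it must then be converted to a fixed norm [1, Theorem 15, Lemmas 12–14, (23)–(25)].

Second, the estimated covariance is compared with an intermediate matrix built from the same sample. That matrix is random, and needs its own concentration estimate [1, Lemma 16, (26)].

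Our proof avoids both detours. The residuals are i.i.d., so we compare their sample covariance directly with its expectation. We then write down the conditional law of the next iterate and bound its covariance in the positive semidefinite order. What remains is one standard concentration lemma, used twice and proved below, and a $\chi^2$ tail bound.

**Illustrative Example.** Suppose that $\mathbf y=\mathbf x w_*+\boldsymbol\eta$, with a scalar $w_*$ and standard Gaussian noise. We mistakenly weight the loss by a symmetric matrix $W$ with eigenvalues in $[\frac1{1+r},1]$. The error is still a centered Gaussian, with variance
$$
\frac{\mathbf x^\top W^2\mathbf x}{(\mathbf x^\top W\mathbf x)^2}\le\frac1{\mathbf x^\top W\mathbf x}\le\frac{1+r}{\|\mathbf x\|_2^2}.
$$
Thus the wrong weights cost at most a factor $1+r$. We will see that an iterate with error $r$ produces weights of this quality, up to constants. The correct weights give error about $d/n$, so the next error is at most about $(1+r)d/n$. This recursion is the whole analysis.

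**Related Works.** The closest work is [1], from which we keep the potential function and the plan of contracting it at each round. We use none of its lemmas. Chen and Banerjee [2] analyze a variant based on the generalized Dantzig selector, and already remove the factor $\log n$ in their setting. Their Theorem 2 is a two-sided covariance comparison like our (8), with a sample size that depends on the current error and on the condition number of the noise covariance. Their later paper [3] dispenses with fresh samples by means of generic chaining. Ha and Barber [4] treat AltMin over nonconvex constraint sets. These papers address broader problems with heavier tools.

The ingredients of our proof are classical. The cost of incorrect weights in least squares has a long history, for example [5]. Wiens [6] makes explicit use of the monotonicity of the weighted estimator's covariance in the noise covariance. Lemma 7 is the usual net argument for sample covariances [7].

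**Notations.** We write $A\preceq B$ if $B-A$ is positive semidefinite. This order is preserved by $A\mapsto M^\top AM$, and it is reversed by inversion of positive definite matrices. For a real random variable $Q$, let $\|Q\|_{L^p}=(\mathbb E|Q|^p)^{1/p}$ and $\|Q\|_{\psi_2}=\sup_{p\ge1}p^{-1/2}\|Q\|_{L^p}$. A centered Gaussian $Q$ satisfies $\|Q\|_{\psi_2}\le\|Q\|_{L^2}$. The letters $c,C,C_0$ denote positive universal constants, and $c,C$ may change between occurrences.

## 2 The Pooled Model

We observe i.i.d. pairs $(X_i,\mathbf y_i)\in\mathbb R^{m\times d}\times\mathbb R^m$ with
$$
\mathbf y_i=X_i\mathbf w_*+\boldsymbol\eta_i,\qquad \boldsymbol\eta_i\sim\mathcal N(0,\Sigma_*),\qquad\Sigma_*\succ0, \tag{1}
$$
where $\boldsymbol\eta_i$ is independent of $X_i$. For a fresh copy $X$ of the design, put
$$
\Sigma_X=\mathbb E[X^\top X],\qquad H=\mathbb E[X^\top\Sigma_*^{-1}X],\qquad \mathcal E(\mathbf w)=\mathbb E_X\|X(\mathbf w-\mathbf w_*)\|_2^2 .
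$$
Let $\lambda^*_{\min}$ and $\lambda^*_{\max}$ be the extreme eigenvalues of $\Sigma_X^{-1/2}H\Sigma_X^{-1/2}$. We analyze the algorithm of [1] without modification.

> **Algorithm 1** (AltMin). Split the data into $2T$ independent batches $\mathcal D_t^\Sigma,\mathcal D_t^{\mathbf w}$ of size $n$. Start from $\mathbf w_0=0$, and for $t=0,\dots,T-1$ compute
> $$\widehat\Sigma_t=\frac1n\sum_{i\in\mathcal D_t^\Sigma}(\mathbf y_i-X_i\mathbf w_t)(\mathbf y_i-X_i\mathbf w_t)^\top,$$
> $$\mathbf w_{t+1}=\arg\min_{\mathbf w}\sum_{i\in\mathcal D_t^{\mathbf w}}\|\widehat\Sigma_t^{-1/2}(\mathbf y_i-X_i\mathbf w)\|_2^2 .$$
> Return $\mathbf w_T$.

**Definition 1.** *A random matrix $Z$ is $K$-sub-Gaussian if, for all fixed vectors $\mathbf u,\mathbf v$,*
$$
\|\mathbf u^\top Z\mathbf v\|_{\psi_2}\le K\|\mathbf u^\top Z\mathbf v\|_{L^2}. \tag{2}
$$

The entries of $Z$ need not be centered or independent. Multiplication by fixed matrices on either side preserves (2). Taking $p=2$ shows that $K\ge1/\sqrt2$ unless $Z=0$.

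The hypothesis of [1] is that the matrices $\Sigma_{X\mathbf u}=\mathbb E[X^\top\mathbf u\mathbf u^\top X]$ are invertible for unit $\mathbf u$, and that
$$
\|X\|_{\psi_2}:=\sup_{\|\mathbf u\|_2=\|\mathbf v\|_2=1}\|\mathbf v^\top\Sigma_{X\mathbf u}^{-1/2}X^\top\mathbf u\|_{\psi_2}<\infty .
$$
Substituting $\Sigma_{X\mathbf u}^{1/2}\mathbf v$ for $\mathbf v$ and rescaling gives (2) with $K=\|X\|_{\psi_2}$. Also $\Sigma_X\succeq\Sigma_{X\mathbf u}\succ0$. So the following theorem covers every design allowed in [1].

**Theorem 2** (Pooled Model). *Let $X$ be $K$-sub-Gaussian with $\Sigma_X\succ0$, let $\mathbf w_*\in\mathbb R^d$ be arbitrary, and suppose that*
$$
n\ge CK^4(m+d+\log n). \tag{3}
$$
*Then $\rho:=320(d+\log n)/n\le\frac12$, and with probability at least $1-T/n^{10}$,*
$$
\mathcal E(\mathbf w_T)\le\frac{2\rho}{\lambda^*_{\min}}+\frac{\lambda^*_{\max}}{\lambda^*_{\min}}\,\rho^T\,\mathbb E\|X\mathbf w_*\|_2^2. \tag{4}
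$$
*In particular, if the responses are scaled so that $\mathbb E\|X\mathbf w_*\|_2^2\le1$, then on the same event*
$$
\mathcal E(\mathbf w_T)\le\frac{Cd\log n}{n}\cdot\frac1{\lambda^*_{\min}}+\frac{\lambda^*_{\max}}{\lambda^*_{\min}}\,2^{-T}. \tag{5}
$$

**Remarks**: For a given $K$, condition (3) asks only that $n\ge C_K(m+d)$. Indeed, with $A=CK^4$ we have $A\log n\le n/2+A\log(2A)$, so $n\ge2A(m+d+\log(2A))$ suffices. This is the linear sample size stated in [1], although the last step of the proof there needs an additional logarithmic factor.

Inequality (5) is the conclusion of [1, Theorem 2]. It is printed there without the normalization of $\mathbf w_*$, and under the condition $n\ge C(m+d)\|X\|_{\psi_2}$. The next claim, which plays no part in the proof of Theorem 2, shows that a normalization is needed and that the constant in that condition must depend on $\|X\|_{\psi_2}$.

**Claim 3.** *Fix any value of the constant in (5).*

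*(a) For any $n\ge2$ and $T\ge1$, there are models with $m=2$, $d=1$ and standard Gaussian $X$ in which (5) holds with arbitrarily small probability.*

*(b) For every large $n$, there is a model with $m=d=T=1$, $w_*=0$ and $\|X\|_{\psi_2}^2\le n/\log n$ in which (5) fails with probability at least $1/20$.*

By part (b), the sample size must grow at least like $K^2\log K$. Our proof attains this order: substituting a sharper scalar Bernstein inequality replaces $K^4$ in (3) by $K^2\log(2K)$, as noted in Appendix A.

Theorem 2 follows by iterating one lemma about the potential
$$
r(\mathbf w)=\mathbb E_X\|\Sigma_*^{-1/2}X(\mathbf w-\mathbf w_*)\|_2^2=(\mathbf w-\mathbf w_*)^\top H(\mathbf w-\mathbf w_*).
$$

**Lemma 4.** *Under the hypotheses of Theorem 2, run one round of Algorithm 1 from any fixed $\mathbf w$. With probability at least $1-n^{-10}$, the result $\mathbf w^+$ is well defined and*
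$$
r(\mathbf w^+)\le\rho\,(1+r(\mathbf w)).
$$

The proofs are in Appendix B.

### 2.1 Gaussian $X$

Let $X=\Sigma_R^{1/2}G\Lambda^{1/2}$, where $G$ has i.i.d. standard Gaussian entries and $\Sigma_R,\Lambda\succ0$. Then (2) holds with $K=1$. Moreover $\Sigma_X=\operatorname{tr}(\Sigma_R)\Lambda$ and $H=\operatorname{tr}(\Sigma_R\Sigma_*^{-1})\Lambda$, so Theorem 2 takes the following form.

**Corollary 5** (Pooled Model, Gaussian Data). *If $n\ge C(m+d)$, then with probability at least $1-T/n^{10}$,*
$$
\mathcal E(\mathbf w_T)\le\frac{640(d+\log n)}{n}\cdot\frac{\operatorname{tr}(\Sigma_R)}{\operatorname{tr}(\Sigma_R\Sigma_*^{-1})}+\rho^T\,\mathbb E\|X\mathbf w_*\|_2^2 .
$$

For independent rows, $\Sigma_R=I$, this recovers the factor $m/\operatorname{tr}(\Sigma_*^{-1})$ of [1, Corollary 4].

## 3 Seemingly Unrelated Regression

In the SUR model each response has its own coefficients. Thus $\mathbf y=X\bullet W_*+\boldsymbol\eta$, where $(X\bullet W)_j$ is the inner product of the $j$-th rows of $X$ and $W\in\mathbb R^{m\times d}$. As observed in [1], this is a pooled model in dimension $md$. Its design is the block diagonal matrix $\widetilde X\in\mathbb R^{m\times md}$ whose blocks are the rows of $X$. Iterating Lemma 4 for this design, as in (7) below, gives the following bound.

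**Corollary 6** (SUR Model). *Suppose that $\widetilde X$ is $K$-sub-Gaussian, that each row of $X$ has an invertible second moment matrix, and that $n\ge CK^4(md+\log n)$. Put $\tilde\rho=320(md+\log n)/n$. With probability at least $1-T/n^{10}$,*
$$
\mathbb E_X\|\Sigma_*^{-1/2}(X\bullet(W_T-W_*))\|_2^2\le2\tilde\rho+\tilde\rho^{\,T}\,\mathbb E\|\Sigma_*^{-1/2}(X\bullet W_*)\|_2^2 .
$$

**Remarks**: The hypothesis here is on $\widetilde X$, which is what the reduction uses, whereas [1, Theorem 7] places it on $X$. It holds with $K=1$ whenever the entries of $X$ are centered and jointly Gaussian.

## A Technical Lemma

We use two textbook facts.

*Bernstein's inequality* [7, Corollary 5.17 and Remark 5.18]. If $Y_i$ are i.i.d. copies of $Y$, and $\|Y\|_{L^p}\le Bp$ for all $p\ge1$ with $B\ge1$, then
$$
\mathbb P\Big(\Big|\frac1n\sum_{i=1}^nY_i-\mathbb EY\Big|>\frac14\Big)\le2e^{-cn/B^2}. \tag{6}
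$$

*Nets* [7, Lemmas 5.2 and 5.4]. There is a set $\mathcal V$ of at most $9^k$ unit vectors in $\mathbb R^k$ such that every symmetric $k\times k$ matrix $A$ has spectral norm at most $2\max_{\mathbf v\in\mathcal V}|\mathbf v^\top A\mathbf v|$.

**Lemma 7.** *Let $Z_1,\dots,Z_n$ be i.i.d. copies of an $L$-sub-Gaussian matrix $Z$ with $k$ columns, and let $M=\mathbb E[Z^\top Z]\succ0$. If $n\ge C_0L^4(k+\log n)$, then with probability at least $1-\frac13n^{-10}$,*
$$
\tfrac12M\preceq\frac1n\sum_{i=1}^nZ_i^\top Z_i\preceq2M .
$$

*Proof.* Replacing $Z$ by $ZM^{-1/2}$, assume that $M=I$. For a unit vector $\mathbf v$, the variable $Y=\|Z\mathbf v\|_2^2$ has mean $1$. By the triangle inequality and (2),
$$
\|Y\|_{L^p}\le\sum_j\|(Z\mathbf v)_j\|_{L^{2p}}^2\le2pL^2\sum_j\|(Z\mathbf v)_j\|_{L^2}^2=2L^2p .
$$
Apply (6) with $B=2L^2$ to each $\mathbf v\in\mathcal V$. Then $\frac1n\sum_iZ_i^\top Z_i-I$ has spectral norm at most $\frac12$, except with probability $2\cdot9^ke^{-cn/(4L^4)}$. This is at most $\frac13n^{-10}$ when $C_0$ is large enough. $\square$

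**Remarks**: If in addition $\mathbb E|Y-\mathbb EY|\le2$, then [8, Theorem 1.3] gives (6) with $B\log(2B)$ in place of $B^2$. The extra condition holds above, since $Y\ge0$ and $\mathbb EY=1$. With that version of (6), the same proofs give Lemma 7 with $L^2\log(2L)$ in place of $L^4$, and Theorem 2 with $K^2\log(2K)$ in place of $K^4$.

## B Proofs of Claims from Section 2

*Proof of Theorem 2.* Since $K^4\ge\frac14$, condition (3) with $C$ large gives $\rho\le\frac12$. The batches of round $t$ are independent of $\mathbf w_t$. By Lemma 4 and a union bound, with probability at least $1-T/n^{10}$ we have $r(\mathbf w_{t+1})\le\rho+\rho\,r(\mathbf w_t)$ for all $t<T$. Hence
$$
r(\mathbf w_T)\le2\rho+\rho^Tr(0). \tag{7}
$$
By definition $\lambda^*_{\min}\Sigma_X\preceq H\preceq\lambda^*_{\max}\Sigma_X$, that is, $\lambda^*_{\min}\mathcal E\le r\le\lambda^*_{\max}\mathcal E$. This turns (7) into (4). Finally, (5) follows from $\rho\le\frac12$ and $d+\log n\le2d\log n$. $\square$

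*Proof of Lemma 4.* Write $r=r(\mathbf w)$. We reveal in turn the covariance batch, the least squares design and the least squares noise. Each step fails with probability at most $\frac13n^{-10}$.

**The covariance batch.** The residuals are i.i.d. copies of $\boldsymbol\xi=\boldsymbol\eta+\mathbf a$, where $\mathbf a=X(\mathbf w_*-\mathbf w)$. As $\boldsymbol\eta$ is centered and independent of $\mathbf a$,
$$
S:=\mathbb E[\boldsymbol\xi\boldsymbol\xi^\top]=\Sigma_*+\mathbb E[\mathbf a\mathbf a^\top].
$$
Cauchy–Schwarz gives $\mathbf a\mathbf a^\top\preceq(\mathbf a^\top\Sigma_*^{-1}\mathbf a)\Sigma_*$, and $\mathbb E[\mathbf a^\top\Sigma_*^{-1}\mathbf a]=r$. So $\Sigma_*\preceq S\preceq(1+r)\Sigma_*$. Both summands of $S$ are dominated by $S$, so for every $\mathbf u$,
$$
\|\mathbf u^\top\boldsymbol\xi\|_{\psi_2}\le\|\mathbf u^\top\boldsymbol\eta\|_{L^2}+K\|\mathbf u^\top\mathbf a\|_{L^2}\le(1+K)\|\mathbf u^\top\boldsymbol\xi\|_{L^2}.
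$$
Lemma 7, with $Z=\boldsymbol\xi^\top$, $k=m$ and $L=1+K\le3K$, now gives
$$
\tfrac12\Sigma_*\preceq\widehat\Sigma\preceq2(1+r)\Sigma_* . \tag{8}
$$

**The design.** From here on, sums run over the least squares batch. Lemma 7, with $Z=\Sigma_*^{-1/2}X$, $k=d$ and $L=K$, gives $\sum_iX_i^\top\Sigma_*^{-1}X_i\succeq\frac n2H$. Together with the upper bound in (8), this yields
$$
F:=\sum_iX_i^\top\widehat\Sigma^{-1}X_i\succeq\frac{n}{4(1+r)}H\succ0 . \tag{9}
$$

**The noise.** Condition on $\widehat\Sigma$ and on the $X_i$, with (8) and (9) holding. The $\boldsymbol\eta_i$ of this batch are still i.i.d. $\mathcal N(0,\Sigma_*)$. By the normal equations,
$$
\mathbf w^+-\mathbf w_*=F^{-1}\sum_iX_i^\top\widehat\Sigma^{-1}\boldsymbol\eta_i .
$$
This is a centered Gaussian vector. Using $\Sigma_*\preceq2\widehat\Sigma$ and then (9), its covariance satisfies
$$
V=F^{-1}\Big(\sum_iX_i^\top\widehat\Sigma^{-1}\Sigma_*\widehat\Sigma^{-1}X_i\Big)F^{-1}\preceq2F^{-1}\preceq\frac{8(1+r)}nH^{-1}. \tag{10}
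$$
Therefore, with $\mathbf g\sim\mathcal N(0,I_d)$, the variable $r(\mathbf w^+)$ is distributed as $\mathbf g^\top H^{1/2}VH^{1/2}\mathbf g$, which is at most $\frac{8(1+r)}n\|\mathbf g\|_2^2$. Since $\mathbb Ee^{\|\mathbf g\|_2^2/4}=2^{d/2}$, Markov's inequality gives
$$
\mathbb P\big(\|\mathbf g\|_2^2>40(d+\log n)\big)\le2^{d/2}e^{-10d}n^{-10}\le\tfrac13n^{-10}.
$$
Adding the three failure probabilities, $r(\mathbf w^+)\le\rho(1+r)$ with probability at least $1-n^{-10}$. $\square$

This completes the proof of the main theorem. It remains to give the two counterexamples to the printed statement.

*Proof of Claim 3.* (a) Take $X\sim\mathcal N(0,I_2)$, $w_*=s$ and $\boldsymbol\eta=(sg_1,g_2)$, with $g_1,g_2$ independent standard Gaussians. Then $\lambda^*_{\min}=\lambda^*_{\max}=(1+s^{-2})/2$, so the right side of (5) stays bounded as $s\to\infty$. Dividing all responses by $s$ divides all iterates by $s$. So $w_T/s$ is the output of the algorithm for coefficient $1$ and noise $(g_1,g_2/s)$.

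Consider the limiting problem, with noise $(g_1,0)$. Its initial error is nonzero. Whenever the current error is nonzero, the residuals are nondegenerate Gaussians, so almost surely $\widehat\Sigma\succ0$ and $F>0$. The next error is then conditionally Gaussian with variance $F^{-2}\sum_i(\widehat\Sigma^{-1}X_i)_1^2$, which is almost surely positive. By induction, all $T$ rounds are almost surely well defined and have nonzero error.

The updates are continuous wherever $\widehat\Sigma$ and $F$ are invertible. Hence $(w_T-s)/s$ almost surely has a nonzero limit as $s\to\infty$, and $\mathcal E(w_T)=2(w_T-s)^2\to\infty$ almost surely.

(b) Take $\Sigma_*=1$ and $w_*=0$. Let $X=1$ with probability $1/n$, and $X=1/n$ otherwise. Then $\mathbb EX^2\ge1/n$ and $\|X\|_{L^p}\le2n^{-1/p}$. Since $xe^{-x}\le1/e$, the squared sub-Gaussian norm of the design, in the normalized sense of [1], is at most
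$$
n\sup_{p\ge1}\frac{4n^{-2/p}}p\le\frac{2n}{e\log n}\le\frac n{\log n}.
$$
Here $\lambda^*_{\min}=\lambda^*_{\max}=1$, so the right side of (5) is less than $1$ for large $n$. With probability $(1-1/n)^n\ge\frac14$, every regressor in the least squares batch equals $1/n$. On that event $w_1=\sum_i\eta_i\sim\mathcal N(0,n)$, and $\mathcal E(w_1)\ge w_1^2/n$ exceeds $1$ with conditional probability greater than $0.3$. So (5) fails with probability at least $1/20$. $\square$
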